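# How Many Pixel Searches Does Craig's Simplex Need? Optimal Rates for Search-Based Blind Hyperspectral Unmixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many fast unmixing algorithms work by repeatedly retrieving the pixel that optimizes a score. The HyperCSI algorithm of Lin, Chi, Wang and Chan estimates Craig's minimum-volume simplex in this way, from $N(N-1)$ active pixels, where $N$ is the number of endmembers. We ask how many such searches are really needed. For $L$ noiseless pixels with density bounded above and below on the simplex, we show that the optimal endmember error after $k$ rounds of $q$ searches, with arbitrary scores, has order
$$L^{-1}\max\big\{1,\ L^{\theta^k}q^{-N(1-\theta^k)/2}\big\},\qquad \theta=1-2/N.$$
The same expression gives the threshold for finding Craig's simplex exactly. With a large constant number of searches per round, $\log\log L/\log(1/\theta)+O(1)$ rounds are necessary and sufficient. Quadratic scores attain these bounds. We also determine the error of HyperCSI itself. It is at least of order $L^{-(2N-3)/(N-1)^2}$ for every simplex, and exactly of this order for well-shaped ones, whereas Craig's simplex has error of order $1/L$.

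## I. Introduction

Blind hyperspectral unmixing (HU) recovers the spectra of $N$ materials, called endmembers, from $L$ mixed pixels. Under linear mixing the pixels lie in a simplex whose vertices are the endmembers. Craig [2] proposed to estimate this simplex by the smallest one enclosing the data. Many of the fastest HU algorithms avoid that nonconvex problem by *searching*: they give each pixel a score and keep the best pixel. The extraction steps of the pixel purity index [3], N-FINDR [4], vertex component analysis [5] and the successive projection algorithm (SPA) [6] all have this form.

Lin, Chi, Wang and Chan [1] asked whether searching can also identify Craig's simplex. Their HyperCSI algorithm starts from the output of SPA, searches for $N-1$ active pixels near each facet, and passes a hyperplane through them. The number of searches does not depend on $L$. They proved that the result converges to the true simplex as $L\to\infty$, but gave no rate.

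Rates are known when all the data are available. For uniform samples, Craig's simplex is the maximum likelihood estimate, and its error is of order $1/L$ up to a logarithm [7]. This order is optimal [8]. Other estimators use moments [9] or penalized objectives [7], [10]. Separately, computational geometry studies point sets and polytopes accessed through nearest-neighbor, linear-optimization or range queries [11]–[14]. Those results concern worst-case inputs and particular query types. To our knowledge, neither line of work addresses the question left by [1]: *how many searches does it take to reach the accuracy of Craig's simplex, or to find that simplex exactly?*

We answer this question for fixed $N$, with matching upper and lower bounds. A set of $N(N-1)$ pixels does control Craig's simplex, but no bounded number of searches finds such a set. If the current error leaves $M$ pixels undecided near the boundary, a round of $q$ searches can reduce this number to about $M^\theta/q$, and no choice of scores does better.

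Doubly logarithmic round bounds are familiar from parallel maximum finding [15] and interpolation search [16], and related trade-offs occur in multi-pass geometric algorithms [17]. Parabolic caps are standard in the study of random convex hulls [18], [19]. Our main tool, Proposition 3, shows that no ordering of the pixels improves on such caps. Its proof uses a change of variables in the spirit of Minty [20].

Section II gives the model. Section III presents the optimal rates and an algorithm attaining them. Section IV treats HyperCSI, and Section V concludes. The longer proofs are in the Appendix.

We write $|\cdot|$ for volume or cardinality, $\mathbf e_j$ for a unit vector, and $B(\mathbf x,r)$ for an open ball. Positive constants $c,C$ may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$. The notation $O_P$ means bounded in probability.

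## II. Signal Model and Convex Geometry

### A. Signal Model

Fix $N\ge3$, and put $m=N-2$ and $\theta=m/N$. After dimension reduction, the pixels $\mathbf x[1],\dots,\mathbf x[L]$ lie in $\mathcal T=\mathrm{conv}\{\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_N\}\subset\mathbb R^{N-1}$. The barycentric coordinates $\mathbf s(\mathbf x)=(s_1,\dots,s_N)$ are the abundances. We assume the following.

- **(A1)** $\mathcal T$ belongs to a known family $\mathcal K$ of nondegenerate simplices. In vertex coordinates, $\mathcal K$ is compact and has nonempty interior.
- **(A2)** The pixels are i.i.d., with density between $1/\kappa$ and $\kappa$ times the uniform density on $\mathcal T$, for a known $\kappa\ge1$.

Constants may depend on $N$, $\mathcal K$ and $\kappa$. The error $\mathrm{err}(\mathcal S,\mathcal T)$ is the largest distance between corresponding vertices, minimized over labelings. A *Craig simplex* of a finite set is an enclosing simplex of minimum volume.

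### B. Pixel-Search Algorithms

A *search* specifies a Borel score $f(n,\mathbf x)\in(-\infty,\infty]$. It returns the pair $(n,\mathbf x[n])$ with the smallest score, breaking ties by the index $n$. Scores can be nonlinear, and they can restrict the search to any region or any set of indices.

A *$(k,q)$-algorithm* performs $k$ rounds of at most $q$ searches each and then outputs a simplex. Its scores and output may depend on $L$, on a random seed, and on all answers from earlier rounds. Its computation is unrestricted.

### C. Tight Sets of Pixels

Let $\xi>0$ be a small constant. Call $\mathcal Y\subset\mathcal T$ *$\eta$-tight* if, for each ordered pair $i\ne j$, it contains a point with
$$s_i\le\eta\quad\text{and}\quad\|\mathbf s-\mathbf e_j\|_1\le\xi. \tag{1}$$
These $N(N-1)$ points play the role of the active pixels of [1]. The next proposition rests on the first-order expansion behind Klee's facet-centroid theorem [21].

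**Proposition 1.** *There are $\xi>0$ and $C_1$ such that every Craig simplex $\mathcal S$ of an $\eta$-tight set satisfies $\mathrm{err}(\mathcal S,\mathcal T)\le C_1\eta$.*

*Proof:* We have $|\mathcal S|\le|\mathcal T|$, and $\mathcal S$ contains a point within $\xi$ of each vertex of $\mathcal T$. As $\xi\to0$, such simplices converge uniformly to $\mathcal T$. Indeed, they contain a fixed ball and have bounded volume, so they are bounded, and every limit contains $\mathcal T$ without being larger.

After relabeling, the barycentric coordinates of $\mathcal S$ are therefore $\hat{\mathbf s}=(\mathbf I+\mathbf E)\mathbf s$, where $e=\max|E_{ij}|$ is small if $\xi$ is. The columns of $\mathbf E$ sum to zero, and $\det(\mathbf I+\mathbf E)=|\mathcal T|/|\mathcal S|\ge1$. Hence
$$\textstyle\sum_{i\ne j}E_{ij}=-\mathrm{tr}\,\mathbf E\le Ce^2.$$
Evaluating $\hat s_i\ge0$ at the point in (1) gives $E_{ij}\ge-\eta-\xi e$ for $i\ne j$. These bounds and the column sums yield $e\le N^3(\eta+\xi e)+Ce^2$. For small $\xi$ this forces $e\le2N^3\eta$. ∎

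We fix this $\xi$. For small $\eta$, each region (1) has probability $\gtrsim\eta$. Thus, for fixed $\Lambda$ and large $L$,
$$\Pr\{\text{the whole data set is not }(\Lambda/L)\text{-tight}\}\le N^2e^{-c\Lambda}. \tag{2}$$
In particular, Craig's simplex has error $O_P(1/L)$.

## III. Optimal Pixel Search

### A. Main Results

Define $\rho_0=L$ and $\rho_{j+1}=\rho_j^\theta/q$, so that
$$\rho_k=L^{\theta^k}q^{-N(1-\theta^k)/2}.$$
Put $\bar\rho_k=\max\{1,\rho_k\}$.

**Theorem 1.** *There is a constant $q_0$ with the following property. For each $\delta\in(0,1)$ there are $c,C,L_0$ such that, for all $L\ge L_0$, $k\ge1$ and $q\ge q_0$:*

*(a) Some $(k,q)$-algorithm has error at most $C\bar\rho_k/L$ with probability at least $1-\delta$, for every model satisfying (A1)–(A2).*

*(b) For every $(k,q)$-algorithm there is a $\mathcal T\in\mathcal K$, with uniform pixels, on which the error is at least $c\bar\rho_k/L$ with probability at least $1-\delta$.*

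**Theorem 2.** *With the same quantifiers:*

*(a) If $\rho_k\le c$, some $(k,q)$-algorithm outputs a Craig simplex of the whole data set with probability at least $1-\delta$, for every model satisfying (A1)–(A2).*

*(b) If $\rho_k\ge C$, then for every $(k,q)$-algorithm there is a $\mathcal T\in\mathcal K$, with uniform pixels, on which this happens with probability at most $\delta$.*

The proofs are in Appendices B–D. Three consequences follow from the formula for $\rho_k$.

- With $k$ and $q\ge q_0$ fixed, the optimal error has order $L^{-(1-\theta^k)}$.
- With $k$ fixed, the threshold for finding Craig's simplex is $q\asymp L^{2\theta^k/(N(1-\theta^k))}$.
- For $q$ between a large constant and $L$, the number of rounds needed to find Craig's simplex is
$$\frac{\log(\log L/\log q)}{\log(N/(N-2))}+O(1).$$

In particular, the optimal total number of searches is $\Theta(\log\log L)$.

### B. Parabolic Search

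Suppose a reference simplex $\mathcal S$, with barycentric coordinates $\hat{\mathbf s}$, satisfies $\mathrm{err}(\mathcal S,\mathcal T)\le\varepsilon$. For facet $i$, put
$$\mathbf y=(\hat s_j)_{j\notin\{i,i+1\}}\in\mathbb R^m,\qquad h=s_i,$$
with indices taken modulo $N$. Since $\hat{\mathbf s}=(\mathbf I+O(\varepsilon))\mathbf s$, we have the following.

**Fact 1.** *There are $\varepsilon_*$ and $C_0$ such that, for $\varepsilon\le\varepsilon_*$, the pair $(\mathbf y,h)$ is a uniformly bi-Lipschitz affine coordinate system. Moreover $|\hat s_i-s_i|\le C_0\varepsilon$ on $\mathcal T$, and*
$$\hat s_i=\chi h+a+\mathbf b^T\mathbf y\quad\text{with }\tfrac12\le\chi\le2,\ \ \|\mathbf b\|\le C_0\varepsilon.$$

We take $\varepsilon_*$ small and fix a finite $\varepsilon_*$-net $\mathcal N$ of $\mathcal K$. Let
$$\mathcal G=\Delta\mathbb Z^m\cap[-C_0-3,\,C_0+3]^m,\qquad\Delta=C_2q^{-1/m}.$$
Choose $C_2$, and then $q_0$, so that $N|\mathcal G||\mathcal N|\le q$ and $\Delta$ is small for all $q\ge q_0$.

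The procedure $\mathrm{PS}(\mathcal S,\varepsilon,J)$ performs one search for each facet $i$ and each $\mathbf g\in\mathcal G$. Among the pixels with index in $J$, it minimizes
$$\hat s_i+\varepsilon\|\mathbf y-\mathbf g\|^2=\chi h+\varepsilon\|\mathbf y-\mathbf g'\|^2+\text{const},\qquad\mathbf g'=\mathbf g-\frac{\mathbf b}{2\varepsilon}. \tag{3}$$
Thus the unknown tilt of the reference facet only translates the grid. The translated grid still covers $[-3,3]^m$ with spacing $\Delta$.

**Proposition 2.** *Let $\mathcal S$ be independent of the pixels indexed by $J$, with $\mathrm{err}(\mathcal S,\mathcal T)\le\varepsilon\le\varepsilon_*$. Let $M=\varepsilon|J|\ge1$ and $\Gamma\ge1$. Except with probability $C(\Gamma^{-1/2}+M^{-1})$, the pixels returned by $\mathrm{PS}(\mathcal S,\varepsilon,J)$ form an $\eta$-tight set, where*
$$\eta=\Gamma\max\{1,M^\theta/q\}/|J|.$$

The proof is in Appendix A. Table I iterates the procedure.

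**Table I. Parabolic search algorithm**

| Step | Operation |
|---|---|
| Given | $L$, $k$, $q$ and a large constant $\Lambda$. |
| 1 | Choose disjoint index sets with $\lvert J_j\rvert=\lfloor2^{j-k-1}L\rfloor$. Put $\varepsilon_j=\Lambda4^{k-j}\bar\rho_j/L$ for $1\le j\le k$. |
| 2 | Run $\mathrm{PS}(\mathcal S,\varepsilon_*,J_1)$ for all $\mathcal S\in\mathcal N$. Let $\mathcal S_1$ be a Craig simplex of the returned pixels. |
| 3 | For $j=2,\dots,k$, run $\mathrm{PS}(\mathcal S_{j-1},\varepsilon_{j-1},J_j)$. Let $\mathcal S_j$ be a Craig simplex of the returned pixels. |
| Output | $\mathcal S_k$. |

Each volume minimization involves at most $q$ points. The batch sizes are geometric, so the searches evaluate $O(qL)$ scores in total.

### C. The Limit of a Single Search

We now show that an arbitrary ordering of the pixels gets no closer to an unknown facet than (3) does. We use the Mecke formula [22, Theorem 4.1]: a Poisson process $\Pi$ with intensity measure $\mu$ satisfies
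$$\mathbb E\sum_{p\in\Pi}\phi(p,\Pi\setminus\{p\})=\int\mathbb E\,\phi(p,\Pi)\,\mu(dp)$$
for nonnegative measurable $\phi$.

**Proposition 3.** *Let $Z\subset\mathbb R^m\times\mathbb R$ be a Borel subset of a fixed bounded set. Let $J$ be finite, and let $\prec$ be any Borel total order on $J\times Z$. Let $\Pi$ be a Poisson process with intensity $\lambda/|J|$ on each sheet $\{n\}\times Z$. Independently, let $(a,\mathbf b)$ be uniform on $\Omega=[-\frac12,\frac12]^{m+1}$. For $p=(n,\mathbf y,h)$ put*
$$D_p=h-a-\mathbf b^T\mathbf y.$$
*Then, for all $\lambda,\eta>0$,*
$$\Pr\{\text{the first }p\in\Pi\text{ with }D_p\ge0\text{ exists and has }D_p\le\eta\}\le C\eta\lambda^{2/N}.$$
*The constant does not depend on $\prec$, $J$ or $Z$.*

*Proof:* Put $t=\lambda^{-2/N}$. We may assume $\eta<t$. Regard $D_p$ as an affine function on $\Omega$, and define
$$\Omega_p=\{(a,\mathbf b)\in\Omega:\ D_{p'}<0\text{ for all }p'\in\Pi\text{ with }p'\prec p\}.$$
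These sets are convex and decrease along $\prec$. A point $p\in\Pi$ is selected exactly when $(a,\mathbf b)$ lies in $V_p=\Omega_p\cap\{D_p\ge0\}$. The sets $V_p$, $p\in\Pi$, are disjoint, and the probability to be bounded is
$$\mathbb E\sum_{p\in\Pi}|V_p\cap\{D_p\le\eta\}|.$$
Call $p$ *deep* if $D_p>t$ somewhere on $\Omega_p$, and *shallow* otherwise.

Let $p$ be deep. Shrink $V_p$ by the factor $1-\eta/t$ towards one of its points with $D_p>t$. The image lies in $V_p\cap\{D_p>\eta\}$, so
$$|V_p\cap\{D_p\le\eta\}|\le(m+1)(\eta/t)|V_p|.$$
By disjointness, the deep points contribute at most $(m+1)\eta/t$.

For the shallow points, fix $\Pi$ and $n$. Let $W$ be the set of $(\mathbf y,h,a,\mathbf b)$ such that $p=(n,\mathbf y,h)\in J\times Z$ is shallow, $(a,\mathbf b)\in\Omega_p$, and $0\le D_p\le\eta$. Keep $\mathbf b$ and replace the other variables by
$$\mathbf z=\mathbf y-\mathbf b,\qquad w=a+\tfrac12\|\mathbf b\|^2+\mathbf b^T\mathbf z,\qquad v=D_p(a,\mathbf b).$$
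This change of variables is triangular with Jacobian one.

Take two elements $(p,a,\mathbf b)$ and $(p',a',\mathbf b')$ of $W$ with the same $(\mathbf z,w,v)$, ordered so that $p\preceq p'$. Then $(a',\mathbf b')\in\Omega_{p'}\subset\Omega_p$. Since $p$ is shallow,
$$t\ge D_p(a',\mathbf b')=v+(a-a')+(\mathbf b-\mathbf b')^T(\mathbf z+\mathbf b)=v+\tfrac12\|\mathbf b-\mathbf b'\|^2.$$
So each fiber of $W$ over $(\mathbf z,w,v)$ has diameter at most $\sqrt{2t}$. The pair $(\mathbf z,w)$ is bounded and $v\in[0,\eta]$, whence $|W|\lesssim\eta t^{m/2}$.

By the Mecke formula, the shallow points contribute at most $C\lambda\eta t^{m/2}=C\eta/t$. ∎

**Remark 1.** The lower bounds survive access to moments. Suppose the algorithm may also request arbitrarily many averages, over all pixels, of $[0,1]$-valued functions. Each answer is guaranteed only to within $L^{-\beta}$, where $0<\beta<1$. Then Theorems 1(b) and 2(b) hold, for suitable admissible answers, with $\rho_0=L^{1-\beta}$ in place of $L$ (Appendix C). In particular, moments known to their sampling accuracy $L^{-1/2}$ save only $O(1)$ rounds.

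## IV. Convergence Rate of HyperCSI

We consider HyperCSI without shrinkage, as in the identifiability theorem of [1]. It starts from $N$ purest pixels $\tilde{\boldsymbol\alpha}_j$. Let $\tilde s_i$ be their barycentric coordinates, and let $r$ be half their smallest mutual distance.

For facet $i$ and each $j\ne i$, the algorithm selects the pixel in $B(\tilde{\boldsymbol\alpha}_j,r)$ that minimizes $\tilde s_i$. The hyperplane through these $N-1$ active pixels is then translated away from the data mean until it supports the data. We need only one property of the starting pixels.

- **(A3)** After relabeling, $\max_j\|\tilde{\boldsymbol\alpha}_j-\boldsymbol\alpha_j\|=O_P(L^{-1/(N-1)})$.

SPA has this property. By [6, Theorem 4.3], if the data are a sufficiently small $\epsilon$-perturbation of a subset of a fixed simplex that includes its vertices, then SPA returns points within $O(\epsilon)$ of the vertices. Under (A2), this applies with $\epsilon=O_P(L^{-1/(N-1)})$, the distance from the vertices to their nearest pixels.

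Call $\mathcal T$ *well shaped* if no three vertices form an obtuse triangle and every altitude exceeds half the shortest edge. All simplices close to a regular one are well shaped.

**Theorem 3.** *Fix a model satisfying (A1)–(A3), and put $t_L=L^{-(2N-3)/(N-1)^2}$.*

*(a) For each $\delta>0$ there is $c>0$ such that, for large $L$, the error of HyperCSI is at least $ct_L$ with probability at least $1-\delta$.*

*(b) If $\mathcal T$ is well shaped, the error of HyperCSI is $O_P(t_L)$.*

The proof is in Appendix E. The loss arises because the tilt of a linear score drives one active pixel into a corner of its facet, where few pixels are available. For $N\ge5$, the resulting rate is slower than $L^{-1/2}$. Two rounds of parabolic search give a better exponent for every $N$ (Table II).

**Table II. Exponent $e$ in the error $L^{-e}$, for bounded $q$**

| Method | $e$ | $N=3$ | $N=4$ | $N=6$ | $N=9$ |
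|---|---|---|---|---|---|
| HyperCSI | $(2N-3)/(N-1)^2$ | 0.750 | 0.556 | 0.360 | 0.234 |
| Optimal, 1 round | $1-\theta$ | 0.667 | 0.500 | 0.333 | 0.222 |
| Optimal, 2 rounds | $1-\theta^2$ | 0.889 | 0.750 | 0.556 | 0.395 |
| Optimal, 4 rounds | $1-\theta^4$ | 0.988 | 0.938 | 0.802 | 0.634 |
| Craig's simplex | $1$ | 1 | 1 | 1 | 1 |

## V. Conclusions

We have determined how much pixel search is needed for Craig's criterion.

- The optimal error after $k$ rounds of $q$ searches has order $\bar\rho_k/L$, and quadratic scores attain it.
- Craig's simplex can be found exactly with $\Theta(\log\log L)$ searches, and no smaller order suffices.
- On well-shaped simplices, HyperCSI converges with exponent $(2N-3)/(N-1)^2$, which is about $2/N$.

These results are for noiseless data and fixed $N$. The constants, including $q_0$, have not been optimized and grow quickly with $N$. Assumption (A2) includes the uniform Dirichlet law but not the other Dirichlet laws allowed in [1]. The lower bounds count searches, not arithmetic operations.

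## Appendix

### A. Proof of Proposition 2

Condition on $\mathcal S$, fix $i\ne j$, and put $L'=|J|$. By Fact 1, there are a constant $r_0\le1/2$ and a point $\mathbf y_0$ such that the cylinder
$$\{\|\mathbf y-\mathbf y_0\|\le2r_0,\ 0\le h\le r_0\}$$
lies in $\mathcal T\cap\{\|\mathbf s-\mathbf e_j\|_1\le\xi\}$.

For $q_0$ large and $\ell\le r_0$, the ball $B(\mathbf y_0,r_0)$ contains at least $c\min\{q,\ell^{-m}\}$ translated grid points $\mathbf g'$ that are more than $2\ell$ apart. Their caps
$$\{h\ge0:\ \chi h+\varepsilon\|\mathbf y-\mathbf g'\|^2\le\varepsilon\ell^2\}$$
are disjoint and lie in the cylinder. Each has probability $\asymp\varepsilon\ell^N$, which is at most $1/2$ for small $\varepsilon_*$. If a cap contains a pixel indexed by $J$, then by (3) the corresponding search returns a pixel in that cap.

Put $q'=\min\{q,M^\theta\}$, so that $\eta=(\Gamma/q')\,\varepsilon M^{-2/N}$.

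*Case 1: $q'\le\Gamma^{1/2}$.* Take one cap with $\ell=\min\{r_0,\sqrt{\eta/(2\varepsilon)}\}$. All its points have $h\le\eta$. Its expected number of pixels is $\gtrsim M\ell^N\gtrsim\min\{M,\Gamma^{1/2}\}$. Hence it is empty with probability $\lesssim M^{-1}+\Gamma^{-1/2}$.

*Case 2: $q'>\Gamma^{1/2}$.* Take $\ell=r_0M^{-1/N}$. There are $\gtrsim q'$ disjoint caps, with probabilities $\pi_a\asymp1/L'$. The part of cap $a$ with $h\le\eta$ has probability $\pi_a^0\gtrsim\min\{1,\Gamma/q'\}/L'$.

Let $I_a$ indicate that cap $a$ contains exactly one pixel and that this pixel has $h\le\eta$. Then $\mathbb EI_a=L'\pi_a^0(1-\pi_a)^{L'-1}$, so $\sum_a\mathbb EI_a\gtrsim\min\{q',\Gamma\}\ge\Gamma^{1/2}$. For $a\ne b$,
$$\mathbb EI_aI_b=L'(L'-1)\pi_a^0\pi_b^0(1-\pi_a-\pi_b)^{L'-2}\le(1+C/L')\,\mathbb EI_a\,\mathbb EI_b.$$
By Chebyshev's inequality, all $I_a$ vanish with probability $\lesssim\Gamma^{-1/2}+1/L'$.

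In both cases a returned pixel satisfies (1), outside an event of the stated probability. A union bound over $(i,j)$ completes the proof. ∎

### B. Proof of Theorem 1(a)

Let $k_0=\lceil\log\log L/\log(1/\theta)\rceil$. Since $\rho_{k_0}\le e$, we may assume $k\le k_0$. Then $2^k$ is polylogarithmic in $L$. As $\bar\rho_j\le L^\theta$ for $j\ge1$, all $\varepsilon_j$ in Table I are at most $\varepsilon_*$ for large $L$.

Put $\varepsilon_0=\varepsilon_*$, $A_j=\Lambda2^{k-j}$ and $M_j=\varepsilon_{j-1}|J_j|$. For large $L$,
$$A_j\le M_j\le2A_j\bar\rho_{j-1},\qquad\varepsilon_j|J_j|\ge A_j\bar\rho_j/4.$$
Since $\bar\rho_j=\max\{1,\bar\rho_{j-1}^\theta/q\}$, we also have $\max\{1,M_j^\theta/q\}\le(2A_j)^\theta\bar\rho_j$.

Suppose round $j$ has a reference with error at most $\varepsilon_{j-1}$. In round 1 the net provides one. The reference depends only on earlier batches, so Proposition 2 applies with $\eta=\varepsilon_j/C_1$ and $\Gamma\gtrsim A_j^{2/N}$. By Proposition 1, $\mathrm{err}(\mathcal S_j,\mathcal T)\le\varepsilon_j$ except with probability $CA_j^{-1/N}$.

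These probabilities sum to at most $C\Lambda^{-1/N}$, uniformly in $k$. Choose $\Lambda$ to make this less than $\delta$, and note that $\varepsilon_k=\Lambda\bar\rho_k/L$. ∎

### C. Proof of Theorem 1(b) and Remark 1

We choose $\mathcal T$ at random and bound the average success probability. We may fix the algorithm's seed.

*Step 1: the prior.* Take a simplex in the interior of $\mathcal K$. In this appendix, $\mathbf s$ denotes its barycentric coordinates, and $\mathbf y_i=(s_j)_{j\notin\{i,i+1\}}$. For small $\boldsymbol\omega=(a_i,\mathbf b_i)_{i\le N}$, define
$$\mathcal T_{\boldsymbol\omega}=\{D_i\ge0\text{ for all }i\},\qquad D_i=s_i-a_i-\mathbf b_i^T\mathbf y_i.$$
This is a smooth chart for nearby simplices, so $\mathrm{err}(\mathcal T_{\boldsymbol\omega},\mathcal T_{\boldsymbol\omega'})\asymp\|\boldsymbol\omega-\boldsymbol\omega'\|$.

We restrict $\boldsymbol\omega$ to the hypersurface $|\mathcal T_{\boldsymbol\omega}|=|\mathcal T_{\mathbf 0}|$. The volume has a nonzero derivative in each $a_l$. Hence, for any $l$, the $P=N(N-1)-1$ coordinates other than $a_l$ form a smooth chart of this hypersurface. Let $\mathbf u$ denote the chart omitting $a_N$.

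Let $\varepsilon_0\ge\dots\ge\varepsilon_k$ be small powers of two, chosen in Step 5. Draw $\mathbf u$ uniformly from the cube $Q_0$ of side $\varepsilon_0$ centered at zero. Let $Q_j$ be the dyadic subcube of side $\varepsilon_j$ containing $\mathbf u$. The chart changes are diffeomorphisms, which gives the following property.

**(P)** Given $Q_j$, the coordinates other than $a_l$ have density at most $C\varepsilon_j^{-P}$. They are supported in a cube of side $C\varepsilon_j$ around their value at the center of $Q_j$.

*Step 2: cores and rims.* Let the *core* $K_j$ be the intersection of all simplices with parameter in $Q_j$. The cores increase with $j$. Every point of the *rim* $R_j=\mathcal T_{\boldsymbol\omega}\setminus K_j$ has $0\le D_i\le C\varepsilon_j$ for some $i$, so $|R_j|\lesssim\varepsilon_j$.

Let $X_j$ be the pixels in $K_j$, with their indices. All the simplices have equal volume. Therefore, given $Q_j$, the collection $X_j$ is independent of $\mathbf u$, and $|R_j|$ is constant. Given also $X_j$ and $\mathbf u$, the remaining pixels are independent and uniform on $R_j$. Their index set $J$ satisfies
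$$\mathbb E\big[\,|J|\ \big|\ Q_j\big]=L|R_j|/|\mathcal T_{\mathbf 0}|. \tag{4}$$

Let $G_j$ be the event that every pixel returned in the first $j$ rounds lies in $K_j$. On $G_j$, running the algorithm on $X_j$ alone reproduces these rounds. So, on $G_j$, the scores of round $j+1$ agree with scores determined by $X_j$. On $G_k$, the same holds for the output.

*Step 3: one round.* We claim that
$$\Pr(G_j\setminus G_{j+1})\lesssim q\,\frac{L\varepsilon_{j+1}}{(L\varepsilon_j)^\theta}. \tag{5}$$

Let $\mathcal B$ be a fixed bounded set containing all the simplices, and put $U_l=\mathcal B\cap\{s_l\ge1/N\}$. These sets cover $\mathcal B$. For small $\varepsilon_0$ we have $D_l>1/(2N)$ on $U_l$.

On $G_j\setminus G_{j+1}$, one of the $q$ searches returns a pixel outside $K_{j+1}$. This pixel lies in $R_j\cap U_l$ for some $l$, and it has $D_i\le\eta:=C\varepsilon_{j+1}$ for some $i\ne l$.

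Condition on $Q_j$ and $X_j$, and fix the search and the pair $i,l$. The search defines a total order $\prec$ on index–point pairs: by score, then by index, then lexicographically. Let $D_i^0$ be the function $D_i$ for the center of $Q_j$. For a large constant $C'$, put
$$Z=\{\mathbf x\in U_l\setminus K_j:\ |D_i^0|\le C'\varepsilon_j,\ \ D_{i'}\ge0\text{ for all }i'\ne i,l\}.$$
This set does not depend on the parameters of facets $i$ and $l$. Also, $Z^+=Z\cap\{D_i\ge0\}$ is contained in $R_j$, and the returned pixel is the first pixel in $Z^+$.

Define $F_{n'}(n,\mathbf x)=|\{\mathbf x'\in Z^+:(n',\mathbf x')\prec(n,\mathbf x)\}|/|R_j|\in[0,1]$. Given $\mathbf u$, the probability that the first pixel in $Z^+$ has $D_i\le\eta$ is
$$\sum_{n\in J}\int_{Z^+\cap\{D_i\le\eta\}}\prod_{n'\in J\setminus\{n\}}(1-F_{n'})\,\frac{d\mathbf x}{|R_j|}\ \le\ e\sum_{n\in J}\int_{Z^+\cap\{D_i\le\eta\}}\exp\Big(-\sum_{n'\in J}F_{n'}\Big)\frac{d\mathbf x}{|R_j|}.$$
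By the Mecke formula, the right side is $e$ times the probability of the same event for a Poisson process of intensity $1/|R_j|$ on each sheet of $J\times Z$.

This expression does not involve facet $l$. By (P), at the cost of a constant factor, we may average it over independent uniform parameters in a cube of side $C\varepsilon_j$. Fix all of them except $(a_i,\mathbf b_i)$, and use the coordinates $(\mathbf y_i,\,D_i^0/(C\varepsilon_j))$. Proposition 3 then applies with $\lambda\asymp|J|\varepsilon_j/|R_j|$ and gives the bound
$$C\,\frac{\varepsilon_{j+1}}{\varepsilon_j}\Big(\frac{|J|\,\varepsilon_j}{|R_j|}\Big)^{2/N}.$$
Jensen's inequality and (4) bound its expectation by $C(\varepsilon_{j+1}/\varepsilon_j)(L\varepsilon_j)^{2/N}$. Summing over the searches and over $i,l$ proves (5).

*Step 4: the output.* Given $Q_k$, the output computed from $X_k$ is independent of $\mathbf u$. The parameters for which this output has error below $c\varepsilon_k$ form a set of diameter at most $Cc\varepsilon_k$. Hence
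$$\Pr\{\mathrm{err}<c\varepsilon_k\}\le\Pr(G_k^c)+(Cc)^P. \tag{6}$$

*Step 5: the scales.* Suppose $\rho_k\ge1$. Then all earlier $\rho_j$ are at least one, and $\rho_{j+1}\le\rho_j/2$. For small $\tau>0$, put $\tau_j=\tau2^{j-k}$, and let $\varepsilon_j$ be $\tau_j\rho_j/L$ rounded down to a power of two. These scales are nonincreasing, and (5) gives
$$\Pr(G_k^c)\lesssim\sum_{j<k}\tau_{j+1}/\tau_j^\theta\lesssim\tau^{2/N}.$$
Choosing first $\tau$ and then $c$ in (6) proves the claim.

If $\rho_k<1$, take all $\varepsilon_j$ equal and of order $\tau/L$. Except with probability $C\tau$, every pixel lies in $K_0$. So $\Pr(G_k^c)\lesssim\tau$, and (6) applies again.

For Remark 1, use $\rho_0=L^{1-\beta}$, so that $\varepsilon_0\le\tau L^{-\beta}$. Answer each requested average by summing over $X_0$ and dividing by $L$. By Markov's inequality, the rim $R_0$ contains at most $L^{1-\beta}$ pixels except with probability $C\tau$, and then all these answers are admissible. They are functions of $(Q_j,X_j)$ for every $j$, so Steps 2–5 are unchanged. ∎

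### D. Proof of Theorem 2

Part (b) follows from Theorem 1(b), because every Craig simplex of the data has error $O_P(1/L)$ by (2) and Proposition 1.

For part (a), put $\eta=\Lambda/L$, and call a pixel *outer* if $\min_is_i\le\eta$. Let $C_3=\max\{1,C_0C_1\}$. By (2), we can fix $\Lambda$ so that the data set is $(\eta/C_3)$-tight with probability at least $1-\delta/3$.

On this event, any retrieved set containing all outer pixels is also $(\eta/C_3)$-tight. By Proposition 1 and Fact 1, its Craig simplex contains every non-outer pixel as well. That simplex encloses all the data and has minimum volume for a subset, so it is a Craig simplex of all the data. It therefore suffices to retrieve every outer pixel.

If $k\ge2$, apply Theorem 1(a) for $k-1$ rounds. For a large constant $A$, this gives a reference $\mathcal S$ with error at most $\varepsilon=A\bar\rho_{k-1}/L$, with probability at least $1-\delta/3$. In the last round, run $\mathrm{PS}(\mathcal S,\varepsilon,\{1,\dots,L\})$. If $k=1$, run this procedure for all $\mathcal S\in\mathcal N$ with $\varepsilon=\varepsilon_*$. In either case, put $M=\varepsilon L$. For large $L$,
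$$A\le M\le A\bar\rho_{k-1}.$$

Suppose a pixel $\mathbf x$ with $s_i\le\eta$ is not returned. Consider the translated grid point nearest to its coordinate $\mathbf y$. By (3), the pixel $\mathbf x'$ returned for that grid point satisfies
$$s_i(\mathbf x')\le2\varepsilon\ell^2,\qquad\|\mathbf x-\mathbf x'\|\le C\ell,\qquad\text{where }\ell^2=2\Lambda/M+m\Delta^2\le1.$$
These conditions do not involve $\mathcal S$. The expected number of such pairs of distinct pixels is at most
$$C(L\eta)(L\varepsilon\ell^{N})\lesssim\Lambda\big(\Lambda^{N/2}M^{1-N/2}+Mq^{-1/\theta}\big).$$
The first term is small when $A$ is large. For the second, note that $\rho_k\ge q^{-N/2}$, so
$$Mq^{-1/\theta}\le A\max\{\rho_k,1/q\}^{1/\theta}\le A\max\{\rho_k,\rho_k^{2/N}\}^{1/\theta}.$$
Thus, for $\rho_k\le c$ with $c$ small, all outer pixels are returned outside a further event of probability $\delta/3$. ∎

### E. Proof of Theorem 3

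Put $d=N-1$, $\varepsilon=L^{-1/d}$ and $t=t_L=\varepsilon^{2-1/d}$. Then
$$Lt^d=\varepsilon^{d-1},\qquad t\ll\varepsilon\ll t/\varepsilon\ll1.$$

*Step 1: conditioning on the corners.* By (A3), for large $R$ each $\tilde{\boldsymbol\alpha}_j$ lies in the corner $\mathcal T\cap B(\boldsymbol\alpha_j,R\varepsilon)$, with probability as close to one as we wish. The expected number of corner pixels is bounded.

For each $i$, consider the corners other than the $i$th. The expected number of their pixels with $s_i\le c_1\varepsilon$ is $O(c_1)$. So is the expected number of pairs, from different such corners, whose values of $s_i$ differ by at most $c_1\varepsilon$. Outside an event of arbitrarily small probability, there are thus boundedly many corner pixels and no such pixels or pairs.

Condition on the corner pixels. At least $L/2$ pixels remain, and they are i.i.d. with density $\asymp1$ off the corners. There are boundedly many possible choices of purest pixels. By a union bound, it suffices to treat one fixed choice with arbitrarily small failure probability. Constants may now depend on $R$ and $c_1$.

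Fix $i$ and write $\tilde s_i=\sum_j\phi_js_j$. Inverting the abundance matrix of the purest pixels gives $\phi_i=1+O(\varepsilon)$, and $\phi_j=-s_i(\tilde{\boldsymbol\alpha}_j)+O(\varepsilon^2)$ for $j\ne i$. Hence $\tilde s_i-s_i$ is $C\varepsilon$-Lipschitz, and
$$|\phi_j-\phi_l|\ge c_1\varepsilon/2\quad\text{for distinct }j,l\ne i. \tag{7}$$

*Step 2: heights of the active pixels.* Let $F=\mathcal T\cap\{s_i=0\}$. For $j\ne i$, let $B_j=B(\tilde{\boldsymbol\alpha}_j,r)$, let $\mathbf p_j$ be its active pixel, and let $v_j$ be the minimum of $\tilde s_i$ on $\mathcal T\cap\bar B_j$. Choose a half-ball $H\subset\mathcal T\cap B_j$ of constant radius, centered at a point $\mathbf p^0\in F$. We take it at a constant distance from $\partial B_j$ and from the other facets.

Let $\mathbf x\in\mathcal T\cap\bar B_j$ have $s_i(\mathbf x)=h$. Transfer this abundance to endmember $j$, and then move a fraction $\min\{1,Ch\}$ of the way towards $\mathbf p^0$. This gives a point of $F\cap\bar B_j$ within $O(h)$ of $\mathbf x$. The Lipschitz bound therefore yields
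$$\tilde s_i(\mathbf x)-v_j\ge h-C\varepsilon h\ge h/2. \tag{8}$$
In particular, $v_j$ is attained at some $\mathbf p^*\in F$.

Shrink $H$ towards $\mathbf p^*$ by the factor $t/\varepsilon$, and keep the part with $s_i\le\Lambda t$. This set lies in $\mathcal T\cap B_j$. It avoids the corners, because all abundances other than $s_i$ are $\gtrsim t/\varepsilon\gg\varepsilon$ on it. Its volume is $\gtrsim\Lambda t(t/\varepsilon)^{d-1}=\Lambda/L$, and on it $\tilde s_i\le v_j+(\Lambda+C)t$.

The set contains a pixel except with probability $e^{-c\Lambda}$. Together with (8), this shows that, for a large constant $\Lambda'$ and with probability close to one,
$$\tilde s_i(\mathbf p_j)\le v_j+\Lambda't,\qquad s_i(\mathbf p_j)\le2\Lambda't\qquad\text{for all }j\ne i. \tag{9}$$

*Step 3: the lower bound.* Let $l\ne i$ minimize $\phi_l$. Then $v_l=\phi_l$. By (7) and (9), $\mathbf p_l$ lies within $C\Lambda't/\varepsilon$ of $\boldsymbol\alpha_l$. It is not a corner pixel, since $s_i(\mathbf p_l)\ll c_1\varepsilon$.

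Choose $j\ne i,l$. The balls $B_j$ and $B_l$ are disjoint, so deleting a pixel of $B_l$ does not change $\mathbf p_j$. Consider the non-corner pixels $\mathbf x$ within $C\Lambda't/\varepsilon$ of $\boldsymbol\alpha_l$ that satisfy
$$|s_a(\mathbf x)-s_a(\mathbf p_j)|\le c't\quad\text{for some }a\le N. \tag{10}$$
Conditioning on all the other pixels shows that their expected number is
$$\lesssim L\,c't\,(\Lambda't/\varepsilon)^{d-1}=c'\Lambda'^{\,d-1}.$$
For small $c'$, therefore, $\mathbf p_l$ violates (10) with probability close to one.

One facet of the HyperCSI simplex is parallel to $\mathbf p_l-\mathbf p_j$. Its barycentric coordinate takes equal values at these two pixels. If the error were below $ct$, that coordinate would be within $Cct$ of some $s_a$ on $\mathcal T$. Then $\mathbf p_l$ would satisfy (10) for small $c$. This proves (a).

*Step 4: the upper bound.* Let $\mathcal T$ be well shaped. We claim that, under (7) and (9), the matrix $[s_a(\mathbf p_j)]_{a,j\ne i}$ has a bounded inverse for large $L$.

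Suppose not, and pass to a sequence of configurations along which its determinant tends to zero. After taking a subsequence, $\phi_a/\varepsilon\to\psi_a$ for $a\ne i$, and $\mathbf p_j\to\mathbf p_j^\infty$. The numbers $\psi_a$ are distinct by (7). Also $r\to r_\infty$, which is half the shortest edge of $\mathcal T$. Dividing the first inequality in (9) by $\varepsilon$ shows that $\mathbf p_j^\infty$ minimizes $\sum_{a\ne i}\psi_as_a$ over $F\cap\bar B(\boldsymbol\alpha_j,r_\infty)$.

Suppose $s_a(\mathbf p_j^\infty)>0$ for some $a$ with $\psi_a>\psi_j$. Transferring this abundance to endmember $j$ lowers the objective. It does not increase the distance to $\boldsymbol\alpha_j$, because the edges at $\boldsymbol\alpha_j$ have nonnegative inner products. This contradicts minimality. Moreover $s_j(\mathbf p_j^\infty)>0$, by the altitude condition. Ordered by $\psi$, the limit matrix is thus triangular with nonzero diagonal, which proves the claim.

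By (9), the hyperplane through the active pixels is $s_i=\sum_{a\ne i}\gamma_as_a$ with $\max_a|\gamma_a|=O_P(t)$. With probability tending to one, the data mean has $s_i$ bounded away from zero, so the hyperplane is oriented correctly. The minimum of $s_i-\sum_a\gamma_as_a$ over the data lies in $[-\max_a|\gamma_a|,\,0]$, so the final translation is also $O_P(t)$. All facets, and hence all vertices, are within $O_P(t)$ of the true ones. ∎
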